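\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand\nt[1]{\overline{#1}}
\newcommand\Lit{\varPi}
\newcommand\D{\mathcal D}
\newcommand\F{\mathcal F}
\newcommand\Cn{\operatorname{Cn}}
\newcommand\hull[1]{\langle #1\rangle}
\newcommand\ind{\mathbf 1}
\newcommand\rem{\medskip\noindent\textit{Remark.}\ }

\begin{document}

\begin{center}
\hrule\vskip7mm
\textbf{THE DECISION RULES THAT ARISE FROM}\\
\textbf{MAX-MIN REVISION WITH SILENT ISSUES}
\par\medskip
Claude. Autonomous unpublished manuscript
\vskip5mm\hrule
\end{center}

\begin{abstract}
\noindent
The method of Camps, Mora and Saumell decides about logically constrained issues by revising degrees of belief through an iterated max-min operation over the prime implicates of the constraints. Its outcome can be altered by \emph{silent} issues, which carry no initial belief and add no constraint on the other ones. All the rules that can be obtained in this way are determined. The setting consists of $n$ issues, any constraints that allow both answers to each of them, and rules that assign margins to every system of degrees of belief, balanced or not. The rules in question are exactly those that satisfy five axioms. One of these asks for classical deduction from satisfiable all-or-none data; the other four are properties of the majority margin. Neither a revision of beliefs nor the consistency of the decisions is assumed. It always suffices to use $3n+\lceil\log_2(2n+1)\rceil$ silent issues, and $n-O(\log n)$ of them are sometimes necessary. Among these rules, the original method is the one that retains the most of all-or-none data and, subject to that, adds the least. The axioms are compatible with accepting every unopposed belief in such data if and only if the revision always ends after one step. This in turn is equivalent to an elimination property of the prime implicates.

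\bigskip\noindent
\textbf{Classification MSC2020:} \textit{03B42, 68T37, 91B06, 91B14.}
\end{abstract}
\hrule

\section{Introduction}

\paragraph{1.1}
A jury that votes separately on two premises and on their conjunction can accept both premises and reject the conjunction. This is the doctrinal paradox of Kornhauser and Sager \cite{ks}. In 2010, Rosa Camps, Xavier Mora and Laia Saumell proposed a way out that works for any finite system of logical constraints, or \textbf{doctrine} \cite{cms}. Every proposition $p$ and its negation $\nt p$ start with degrees of belief $v_p$ and $v_{\nt p}$, for instance the fractions of the jury that support them. Each minimal implication of the doctrine passes on to its conclusion the degree of its weakest premise. This is repeated until one reaches invariant degrees $v^*$, and $p$ is accepted when the margin $v^*_p-v^*_{\nt p}$ is positive. The decisions are always consistent, and they respect consistent majorities and unanimity. For rankings one gets essentially the method of paths of Schulze \cite{sch}.

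Those authors also noticed that two successive steps can draw belief from contradictory premises. Their example is the doctrine
\begin{equation}\label{eq:double}
(p\lor q\lor r)\,\land\,(\nt q\lor\nt r)
\end{equation}
\cite[\S\,4.3]{cms}. Let us look at it from another side. Suppose that nobody is asked about $q$, so that $v_q=v_{\nt q}=0$. On the remaining issues $p$ and $r$, the doctrine places no constraint at all. Nevertheless, the method gives
\[
v^*_p=\max\big(v_p,\,\min(v_r,v_{\nt r})\big).
\]
So an issue that carries no belief and imposes no constraint has changed the rule by which the other issues are decided. We will call such an issue \textbf{silent}. Issues with zero initial belief are also a working tool of the theory: in \cite[\S\,5.1]{cms2} they are used to obtain the minimax voting rule.

This raises the following question. \emph{Given a doctrine, which decision rules does the method produce when silent issues can be added at will?}

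\paragraph{1.2}
We will answer it by five axioms. The first one says that satisfiable all-or-none data are treated by classical deduction. The other four do not mention the doctrine, and they all hold for the majority margin $v_p-v_{\nt p}$. In words: all-or-none data give all-or-none margins; merging two panels that order the propositions in the same way averages their margins; an error $\varepsilon$ in the data causes an error of at most $2\varepsilon$ in the margins; and adding belief in agreement with the decision weakens no part of it.

Theorem~\ref{st:main} says that a rule satisfies these axioms if and only if it is the method of \cite{cms} with some silent issues. So the revised degrees of belief, the max-min operation and its iteration can all be recovered from requirements on the margins alone. The consistency of the decisions comes out as a consequence. In the opposite direction, the last axiom is a new property of the method. The monotonicity theorem of \cite{cms} concerns only the proposition whose degree is raised. Here we show that raising an accepted proposition leaves the decision on \emph{every} issue as it was.

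We also find that the number of silent issues needed is linear in the worst case, and that the original method is the most conservative rule of the class. Finally, the derivations from contradictory premises turn out to be unavoidable. Whenever a doctrine needs more than one step of revision, no rule that satisfies the first four axioms can both give consistent, deductively closed decisions and accept every unopposed belief (Proposition~\ref{st:onestep} and Theorem~\ref{st:dilemma}).

\paragraph{1.3}
We know of no earlier axiomatic characterization of this method for general doctrines. The one given in \cite[Thm.\,3.3]{cms} describes $v^*$ as a least fixed point, so it takes the max-min operation for granted. For transitivity there are axiomatic treatments of the single-link method \cite{js} and of its directed version \cite{cmrs}, where the output is required from the start to satisfy the ultrametric inequality. Different rules have been characterized by Nehring and Pivato \cite{np}, namely the median rule, and by Holliday and Pacuit \cite{hp}, namely Split Cycle.

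Some of our ingredients come from elsewhere. The averaging axiom is a form of Schmeidler's comonotonic additivity \cite{schm}, and its use to reduce matters to level sets is standard. The last axiom is akin to the monotonicity considered by Lang, Pigozzi, Slavkovik, van der Torre and Vesic \cite{lang}. Unopposed beliefs, and the decision that results from a single step of revision, correspond to the free formulas and the argumentative inference of Benferhat, Dubois and Prade \cite{bdp}.

The expressive power of unit propagation with auxiliary variables has been related to monotone circuits in \cite{bknw,bai}. There the clauses can be chosen freely, and the inputs never contain both a literal and its negation. Here all prime implicates must be used. Because of that, silent issues have no effect on satisfiable data, and the whole question is what they do to contradictory data.

\medskip
Section 2 fixes the framework and the axioms, and Section 3 proves the characterization. Section 4 contains the complementary results, Section 5 looks at three particular doctrines, and Section 6 discusses the scope of the results.

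\section{Setting up the question}

\paragraph{2.1}
Let $\Lit_+$ be a set of $n\ge1$ \textbf{atoms}, one for each issue, and let $\Lit$ be the set of \textbf{literals}, that is, atoms and their negations. For $S\subseteq\Lit$ we put $\nt S=\{\nt p\mid p\in S\}$, and we abbreviate $S\cup\{p\}$ and $S\setminus\{p\}$ to $S+p$ and $S-p$. An atom $r$ is \textbf{disputed} in $S$ when both $r$ and $\nt r$ belong to $S$. The \textbf{undisputed part} of $S$ is
\[
S^\circ=S\setminus\nt S .
\]

A truth assignment is identified with the set of literals that it makes true. A \textbf{doctrine} is specified by a set of truth assignments, called its \textbf{models}. As in \cite{cms}, \emph{we always assume that every literal belongs to some model}. A set $K\subseteq\Lit$ is \textbf{satisfiable} when some model contains it. In that case $\Cn(K)$ denotes the intersection of the models that contain $K$, and we say that $K$ \textbf{entails} the members of $\Cn(K)$. Notice that $\Cn(\emptyset)=\emptyset$.

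A \textbf{clause} will mean a set $C$ such that $\nt C$ is a minimal unsatisfiable set. So the clauses are the prime implicates of the doctrine together with the pairs $\{p,\nt p\}$. They make up the Blake canonical form used in \cite{cms}. We write $\D$ both for the doctrine and for its set of clauses.

\paragraph{2.2}
A \textbf{valuation} is any map $v:\Lit\to[0,1]$. It is \textbf{balanced} when $v_p+v_{\nt p}=1$ for all $p$, which is not required. Its \textbf{level sets} are $[v]_\theta=\{p\mid v_p\ge\theta\}$, for $0<\theta\le1$. The all-or-none valuations are the indicator functions $\ind_S$. The revision step of \cite{cms} is
\begin{equation}\label{eq:step}
v'_p=\max_{C\in\D,\ C\ni p}\ \min_{q\in C-p}\,v_{\nt q}.
\end{equation}
Its iterates increase to an invariant valuation $v^*$, the \textbf{upper revised valuation}.

It will be convenient to work with sets. Let $S'$ be the union of the sets $\Cn(K)$ over all satisfiable $K\subseteq S$. Clearly, $S\subseteq S'$. We call $S$ \textbf{closed} when $S'=S$. The models are closed, as are $\Lit$ and any intersection of closed sets. The least closed set that contains $S$ is denoted by $S^*$. It is reached by iterating $S\mapsto S'$.

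\begin{lemma}\label{st:levels}
One has $p\in S'$ if and only if $\nt{C-p}\subseteq S$ for some clause $C\ni p$. Consequently, $[v']_\theta=([v]_\theta)'$ and $[v^*]_\theta=([v]_\theta)^*$.
\end{lemma}

\begin{proof}
If $p\in C\in\D$, then $\nt{C-p}$ is satisfiable and entails $p$. Conversely, let $K\subseteq S$ be satisfiable and entail $p$. Then $K+\nt p$ contains a minimal unsatisfiable set $\nt C$, and this set must contain $\nt p$. So $p\in C$ and $\nt{C-p}\subseteq K$. The second statement follows from (\ref{eq:step}).
\end{proof}

The following facts about the undisputed part will be used throughout.

\begin{lemma}\label{st:closed}
Let $W$ be a closed set.

\textup{(a)} If $K\subseteq W$ is satisfiable, then so is $K\cup W^\circ$, and so is $(K\cup W^\circ)+\nt q$ for any literal $q\notin W$.

\textup{(b)} If $T\subseteq W$ is closed, then $T\cup W^\circ$ is closed.
\end{lemma}

\begin{proof}
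Part (a): A satisfiable $K\subseteq W$ does not entail any $q\notin W$, so $K+\nt q$ is satisfiable. When $\nt q\in W^\circ$, this new set is still contained in $W$. So we can add the members of $W^\circ$ one at a time, and finally add $\nt q$ for an arbitrary $q\notin W$.

Part (b): Let $p\in C\in\D$ with $\nt{C-p}\subseteq T\cup W^\circ$. Since $W$ is closed, $p\in W$. Assume that $p\notin W^\circ$. Then $\nt p\in W$, so that $\nt C\subseteq W$. Applying Lemma~\ref{st:levels} to each literal of $C$, we get $C\subseteq W$. Thus no member of $\nt C$ lies in $W^\circ$. Therefore $\nt{C-p}\subseteq T$, which gives $p\in T$.
\end{proof}

\paragraph{2.3}
By a \textbf{rule} we mean a map $m$ that assigns to every valuation $v$ real numbers $m_p(v)$, $p\in\Lit$, with $m_{\nt p}(v)=-m_p(v)$. We call them \textbf{margins}. The literal $p$ is \textbf{accepted}, \textbf{undecided} or \textbf{rejected} according to whether $m_p(v)$ is positive, zero or negative. More generally, for $0\le\eta\le1$ the decision of margin $\eta$ accepts $p$, and rejects $\nt p$, when $m_p(v)>\eta$. Unless otherwise stated, $\eta=0$. Following \cite{cms}, a decision is \textbf{definitely consistent} when it accepts a literal of a clause whenever it rejects all the others. For all-or-none data we write
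\[
m_p(S)=m_p(\ind_S),\qquad A(S)=\{\,p\mid m_p(S)>0\,\}.
\]

Two valuations $v,w$ are \textbf{comonotone} when there are no $p,q$ with $v_p>v_q$ and $w_p<w_q$. A rule will be called \textbf{regular} for $\D$ when it satisfies the following axioms.

\begin{itemize}
\item[(A1)] \textit{Deduction.} If $K$ is satisfiable, then $A(K)=\Cn(K)$.

\item[(A2)] \textit{Sharpness.} $m_p(S)\in\{-1,0,1\}$ for any $S\subseteq\Lit$ and $p\in\Lit$.

\item[(A3)] \textit{Averaging.} If $v,w$ are comonotone and $0\le\lambda\le1$, then
\[
m(\lambda v+(1-\lambda)w)=\lambda\,m(v)+(1-\lambda)\,m(w).
\]

\item[(A4)] \textit{Stability.} $|m_p(v)-m_p(w)|\le2\max_q|v_q-w_q|$ for any $v,w$ and $p$.

\item[(A5)] \textit{Confirmation.} Let $\widetilde v$ be obtained from $v$ by raising the value of a single literal $a$. Assume that either (i)~$a$ is accepted for $v$, or (ii)~$a$ is undecided for $v$ and $\widetilde v_a\le v_{\nt a}$. Then $m_p(\widetilde v)\ge m_p(v)$ for every $p$ with $m_p(v)\ge0$.
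\end{itemize}

In both cases of (A5) the data are moved towards the decision: either an accepted literal gains support, or the two sides of a tied issue come closer. The conclusion implies that \emph{the decision does not change}. Indeed, positive margins stay positive, and for an undecided issue the inequality applies both to $p$ and to $\nt p$.

The majority margin $v_p-v_{\nt p}$ satisfies (A2--A5). It satisfies (A1) only when there are no constraints.

\paragraph{2.4}
An \textbf{extension} of $\D$ is a doctrine $\widehat\D$ on a set of literals $\widehat\Lit\supseteq\Lit$ such that the models of $\D$ are exactly the sets $\xi\cap\Lit$, where $\xi$ is a model of $\widehat\D$. The new atoms are called \textbf{silent}. Given a valuation $v$ on $\Lit$, let $\widehat v$ be its extension by zeros, and let $\widehat v^{\,*}$ be the upper revised valuation of $\widehat v$ under $\widehat\D$. The \textbf{rule of the extension} is
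\[
m_p(v)=\widehat v^{\,*}_p-\widehat v^{\,*}_{\nt p}\qquad(p\in\Lit).
\]
When there are no silent atoms this is the original method, which we denote by $m^*$.

\section{The characterization}

We will connect the axioms with the extensions through a third kind of object, namely certain families of closed sets.

\paragraph{3.1} \textbf{Admissible families.}
A family $\F$ of closed sets will be called \textbf{admissible} when it has the following properties:
\begin{itemize}
\item[(F1)] It contains $\Lit$ and all the models.
\item[(F2)] If $T,W\in\F$, then $T\cap W\in\F$.
\item[(F3)] If $T,W\in\F$ and $T\subseteq W$, then $T\cup W^\circ\in\F$.
\end{itemize}
Let $\hull S$ denote the least member of $\F$ that contains $S$. For a satisfiable $K$, the set $\Cn(K)$ is an intersection of models, and it is contained in every closed superset of $K$. Therefore,
\begin{equation}\label{eq:hullK}
\hull K=\Cn(K)\qquad\text{for any satisfiable }K .
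\end{equation}
We pass from sets to valuations in the usual way.

\begin{lemma}\label{st:lift}
Let $f$ be an inclusion-preserving map on the subsets of $\Lit$, with $f(\emptyset)=\emptyset$ and $f(\Lit)=\Lit$. Put
\[
v^f_p=\max_{S:\ p\in f(S)}\ \min_{q\in S}\,v_q .
\]
Then $[v^f]_\theta=f([v]_\theta)$. The rule $m_p(v)=v^f_p-v^f_{\nt p}$ satisfies \textup{(A2--A4)}, and it has $A(S)=f(S)^\circ$.
\end{lemma}

\begin{proof}
We have $v^f_p\ge\theta$ if and only if $p\in f(S)$ for some $S\subseteq[v]_\theta$. This gives the level sets, (A2) and the formula for $A(S)$. Axiom (A4) holds because maxima and minima do not enlarge errors.

For (A3), list the literals as $q_1,\dots,q_{2n}$. Whenever $v_{q_1}\ge\dots\ge v_{q_{2n}}$, we have $v^f_p=v_{q_i}$, where $i$ is the least index with $p\in f(\{q_1,\dots,q_i\})$. So $v\mapsto v^f$ is affine on the valuations that are non-increasing along a given list. Two comonotone valuations share such a list, obtained by sorting their sum.
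\end{proof}

For $f(S)=\hull S$ we write $v^\F$ instead of $v^f$, and we denote the resulting rule by $m^\F$.

\paragraph{3.2} \textbf{From an extension to the axioms.}
The \textbf{traces} of an extension are the sets $\widehat T\cap\Lit$, where $\widehat T$ is closed for $\widehat\D$.

\begin{proposition}\label{st:traces}
The traces of an extension form an admissible family $\F$, and the rule of the extension is $m^\F$.
\end{proposition}

\begin{proof}
Among literals of $\Lit$, satisfiability and entailment mean the same for $\D$ as for $\widehat\D$. So every trace is closed. Properties (F1) and (F2) are clear. For (F3), let $T\subseteq W$ be the traces of $\widehat T$ and $\widehat W$. After replacing $\widehat T$ by $\widehat T\cap\widehat W$, we can assume that $\widehat T\subseteq\widehat W$. By Lemma~\ref{st:closed}.b the set $\widehat T\cup\widehat W^\circ$ is closed, and its trace is $T\cup W^\circ$.

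For $S\subseteq\Lit$, the set $\hull S$ is the trace of the least $\widehat\D$-closed set that contains $S$. Since $[\widehat v]_\theta=[v]_\theta$, Lemmas~\ref{st:levels} and~\ref{st:lift} show that $\widehat v^{\,*}$ agrees with $v^\F$ on $\Lit$.
\end{proof}

\begin{proposition}\label{st:sound}
For any admissible family $\F$, the rule $m^\F$ is regular.
\end{proposition}

\begin{proof}
Axioms (A1--A4) follow from (\ref{eq:hullK}) and Lemma~\ref{st:lift}. Let $v,\widetilde v$ and $a$ be as in (A5). The level sets show that the map $v\mapsto v^\F$ is monotone and idempotent, and that $v\le v^\F$.

In case (ii) we have $\widetilde v_a\le v_{\nt a}\le v^\F_{\nt a}=v^\F_a$. So $v\le\widetilde v\le v^\F$, which gives $\widetilde v^\F=v^\F$.

In case (i), put $\theta_0=v^\F_a>0$ and $W=[v^\F]_{\theta_0}$. Then $W\in\F$ and $a\in W^\circ$, and every member of $W^\circ$ is accepted for $v$. Consider a level $\theta$ and put $T=[v^\F]_\theta$. If $\theta\le\theta_0$, then $a\in T$, so that $[\widetilde v]_\theta\subseteq T$. If $\theta>\theta_0$, then $T\subseteq W$ and $[\widetilde v]_\theta\subseteq T\cup W^\circ$, and this last set belongs to $\F$ by (F3). In both cases we get
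\[
T\,\subseteq\,[\widetilde v^\F]_\theta\,\subseteq\,T\cup W^\circ .
\]
Therefore $\widetilde v^\F\ge v^\F$, with equality outside $W^\circ$. Now, $m^\F_p(v)\ge0$ implies $\nt p\notin W^\circ$. So the margin of such a $p$ does not decrease.
\end{proof}

\paragraph{3.3} \textbf{From the axioms to an admissible family.}
We begin with the consequences of the first four axioms.

\begin{lemma}\label{st:chain}
A rule that satisfies \textup{(A1--A4)} has the following properties:

\textup{(a)} $m(v)=\int_0^1m([v]_\theta)\,d\theta$. In particular, $m$ is determined by the sets $A(S)$.

\textup{(b)} If $S\subseteq T$, no literal is accepted for one of these sets and rejected for the other.

\textup{(c)} If $S\subseteq T\subseteq W$, then $A(S)\cap A(W)\subseteq A(T)$.

\textup{(d)} $A(S)\cap\nt S=\emptyset$. If $S\subseteq T$, then $A(T)\cap S\subseteq A(S)$.
\end{lemma}

\begin{proof}
List the literals as $q_1,\dots,q_{2n}$ and put $S_i=\{q_1,\dots,q_i\}$. The valuations that are non-increasing along this list form a simplex with vertices $\ind_{S_0},\dots,\ind_{S_{2n}}$. Any two of them are comonotone, so $m$ is affine on this simplex by (A3). This gives the formula in (a). The second statement of (a) then follows from (A2).

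Fix a literal $p$ and put $c_i=m_p(S_i)$. By (A1) we have $c_0=0$. So on the simplex
\[
m_p(v)=\sum_{i=1}^{2n}(c_i-c_{i-1})\,v_{q_i}.
\]
Starting from an interior point, let us change each coordinate by a small amount $\pm\varepsilon$, with the sign of its coefficient. Then (A4) gives
\begin{equation}\label{eq:variation}
\sum_{i=1}^{2n}|c_i-c_{i-1}|\,\le\,2 .
\end{equation}
For a list that begins with $p$ we have $c_1=1$, so (\ref{eq:variation}) implies $m_p(\Lit)\ge0$. The same holds for $\nt p$, and therefore $m_p(\Lit)=0$.

Thus, for every list, the integer sequence $c_i$ begins and ends at $0$ and satisfies (\ref{eq:variation}). So its non-zero terms, if any, are consecutive and equal to each other. Since every chain of sets occurs among the $S_i$ of some list, we get (b) and (c). Part (d) follows by applying (b) and (c) with the smallest set equal to $\{p\}$, for $p\in S$, since $p\in A(\{p\})$.
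\end{proof}

Next we bring in (A5). The first of the following properties is a strong form of the cumulativity of non-monotonic logic \cite{klm}.

\begin{lemma}\label{st:confirm}
A regular rule has the following properties:

\textup{(a)} If $S\subseteq T$ and $a\in A(S)$, then $A(T+a)=A(T)$.

\textup{(b)} If $a\in T$ and $a\notin A(T)$, then $A(T+\nt a)=A(T)$.

\textup{(c)} If $S\subseteq W$ and $B\subseteq W\cap A(W)$, then $A(S)\subseteq A(S\cup B)\subseteq A(S)\cup A(W)$.
\end{lemma}

\begin{proof}
Assume that $a\in A(P)$, and that both $Q$ and $Q+a$ are comparable with $P$ by inclusion. We claim that
\begin{equation}\label{eq:PQ}
A(Q)\,\subseteq\,A(Q+a)\,\subseteq\,A(Q)\cup A(P).
\end{equation}
We can assume that $a\notin Q$. Put $v=\frac12(\ind_P+\ind_Q)$ and $\widetilde v=\frac12(\ind_P+\ind_{Q+a})$. By (A3) and Lemma~\ref{st:chain}.b, the literals accepted for $v$ are those of $A(P)\cup A(Q)$. In particular, case (i) of (A5) applies. After cancelling the terms that come from $P$, it gives
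\[
m_p(Q+a)\ge m_p(Q)\qquad\text{whenever }m_p(v)\ge0 .
\]
Taking $p\in A(Q)$, we get the first inclusion in (\ref{eq:PQ}). Taking $p=\nt q$ with $q\notin A(P)\cup A(Q)$, we get $m_q(Q+a)\le m_q(Q)\le0$, which is the second one.

Part (a): Use (\ref{eq:PQ}) with $P=S$ and $Q=T$, and notice that $A(S)\cap A(T+a)\subseteq A(T)$ by Lemma~\ref{st:chain}.c.

Part (b): We can assume that $\nt a\notin T$. By Lemma~\ref{st:chain}.d we have $\nt a\notin A(T)$, so $\nt a$ is undecided for $\ind_T$. Case (ii) of (A5) allows us to raise its value to $1$ without changing the decision.

Part (c): Use (\ref{eq:PQ}) with $P=W$, adding the members of $B$ to $S$ one at a time.
\end{proof}

\begin{proposition}\label{st:complete}
Every regular rule has the form $m^\F$ for some admissible family $\F$.
\end{proposition}

\begin{proof}
Let $\F$ consist of the sets $T\subseteq\Lit$ that satisfy
\[
(\alpha)\quad A(S)\subseteq T\ \text{ for every }S\subseteq T,\qquad\qquad(\beta)\quad T^\circ\subseteq A(T).
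\]
By $(\alpha)$ and (A1), these sets are closed. By Lemma~\ref{st:chain}.d, they also satisfy
\begin{equation}\label{eq:AT}
A(T)=T^\circ\qquad(T\in\F).
\end{equation}
The set $\Lit$ trivially belongs to $\F$, and the models do so by (A1). This is (F1).

Let us check (F2). Condition $(\alpha)$ clearly passes from $T,W\in\F$ to $T\cap W$. If $p\in(T\cap W)^\circ$, then $p$ lies in $T^\circ=A(T)$ or in $W^\circ=A(W)$. In either case Lemma~\ref{st:chain}.d gives $p\in A(T\cap W)$.

For (F3), let $T\subseteq W$ be members of $\F$, and put $R=T\cup W^\circ$. Given $S\subseteq R$, apply Lemma~\ref{st:confirm}.c to $S\cap T$, with $B=S\setminus T\subseteq W^\circ=A(W)$. This gives
\[
A(S)\,\subseteq\,A(S\cap T)\cup W^\circ\,\subseteq\,R,
\]
so $R$ satisfies $(\alpha)$. Now let $p\in R^\circ$. If $p\in W^\circ=A(W)$, then $p\in A(R)$ by Lemma~\ref{st:chain}.d. Otherwise $p\in T^\circ=A(T)$, and $A(T)\subseteq A(R)$ by Lemma~\ref{st:confirm}.c. So $R$ satisfies $(\beta)$, and $\F$ is admissible.

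By Lemmas~\ref{st:lift} and~\ref{st:chain}.a, it remains to show that $A(S)=\hull S^\circ$ for every $S$. Let $T$ be a maximal set such that
\[
S\subseteq T\subseteq\hull S\qquad\text{and}\qquad A(T)=A(S).
\]
Suppose that $T$ violates $(\alpha)$. Then there are $R\subseteq T$ and $a\in A(R)\setminus T$. Since $\hull S$ satisfies $(\alpha)$, we have $a\in\hull S$. By Lemma~\ref{st:confirm}.a, the set $T+a$ contradicts the maximality of $T$.

Suppose that $T$ violates $(\beta)$. Then there is $a\in T^\circ\setminus A(T)$. By Lemma~\ref{st:chain}.d and (\ref{eq:AT}), we have $a\notin A(\hull S)=\hull S^\circ$. Since $a\in\hull S$, it follows that $\nt a\in\hull S$. By Lemma~\ref{st:confirm}.b, the set $T+\nt a$ contradicts the maximality of $T$.

Therefore $T\in\F$, so that $T=\hull S$. Now (\ref{eq:AT}) gives $A(S)=\hull S^\circ$.
\end{proof}

\paragraph{3.4} \textbf{From an admissible family to an extension.}
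We would like to impose the implication $\bigwedge S\rightarrow p$ whenever $p\in\hull S$. However, this implication is vacuous for an unsatisfiable $S$, which is the only case that matters. Besides, any clause that we write brings along its contrapositives and resolvents, and these can produce unwanted beliefs. The construction below avoids both difficulties. It uses switches to keep apart two kinds of models. Those of the first kind copy the data onto silent atoms. Those of the second kind read a contradictory set from a satisfiable code. The switches become disputed as soon as any original atom does, and then both kinds of models are at work together.

\begin{proposition}\label{st:build}
Every admissible family is the family of traces of an extension with $3n+\lceil\log_2(2n+1)\rceil$ silent atoms.
\end{proposition}

\begin{proof}
\textit{The extension.} For each atom $r$ we introduce three copies $r^1,r^2,r^3$. This defines the copies $p^i$ of a literal and $S^i$ of a set of literals, where we also put $p^0=p$. Besides, we introduce $k=\lceil\log_2(2n+1)\rceil$ switches $s_1,\dots,s_k$. A truth assignment of the switches will be called a mode. Put $\sigma_0=\{s_1,\dots,s_k\}$. There are at least $2n$ other modes, so we can fix a map $\pi$ from them onto $\Lit$.

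A truth assignment of all the atoms has the form
\[
\xi=x\cup y^1\cup z^2\cup h^3\cup\sigma,
\]
where $x,y,z,h$ are truth assignments of the original atoms and $\sigma$ is a mode. We associate with it the set
\[
\rho(\xi)=(x\cap y\cap z)\,\cup\,(y\setminus z)\,\cup\,(z\setminus y)\ \subseteq\ \Lit .
\]
So $\rho(\xi)$ contains both literals of an atom on which $y$ and $z$ differ. It contains one literal of an atom on which $x,y,z$ agree, and none in the remaining case. We declare $\xi$ to be a model when $x$ is a model of $\D$ and one of the following holds:
\begin{itemize}
\item[(M0)] $\sigma=\sigma_0$, \ $y=z=x$, \ and \ $x\cap\Lit_+\subseteq h$;
\item[(M1)] $\sigma\ne\sigma_0$, \ $h=x$, \ and \ $\pi(\sigma)\in\hull{\rho(\xi)}$ implies $\pi(\sigma)\in x$.
\end{itemize}
Every model $x$ of $\D$ extends to a model, by taking $\sigma=\sigma_0$ and $y=z=h=x$. Moreover,
\begin{equation}\label{eq:free}
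\text{any }y,\ z\text{ and }\sigma\ne\sigma_0\text{ occur together in some model.}
\end{equation}
For this it suffices to take a model $x\ni\pi(\sigma)$ of $\D$, and $h=x$. So every literal belongs to some model, and we have defined an extension.

\smallskip
\textit{Every trace belongs to $\F$.} Let $\widehat T$ be closed, and let $T$ be its trace, which is closed for $\D$. If $T=T^\circ$, then $T$ is satisfiable by Lemma~\ref{st:closed}.a. Therefore $T=\Cn(T)\in\F$.

Assume now that some atom $r$ is disputed in $T$. We use four times that $\widehat T$ contains whatever is entailed by its satisfiable subsets.
\begin{itemize}
\item The set $\{r\}$ is satisfiable and entails $r^3$.
\item The set $\{\nt r,r^3\}$ is contained in a model of type (M0), with $h=\Lit_+$, and in none of type (M1). So it entails all the $s_i$.
\item For $p\in T$, the set $\sigma_0+p$ is satisfiable and entails $p^1$ and $p^2$.
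\item The set $(\sigma_0-s_i)\cup\{r^1,\nt r^{\,2}\}$ is satisfiable by (\ref{eq:free}), and it excludes (M0). So it entails $\nt s_i$.
\end{itemize}
Thus $\widehat T$ contains $T^1$, $T^2$ and both literals of every switch.

Given $p\in\hull T$, choose $\sigma\ne\sigma_0$ with $\pi(\sigma)=p$, and put
\[
K=\sigma\,\cup\,\{\,q^1,q^2\mid q\in T^\circ\,\}\,\cup\,\{\,u^1,\nt u^{\,2}\mid u\text{ is an atom disputed in }T\,\}.
\]
This subset of $\widehat T$ is satisfiable by (\ref{eq:free}). Since $T^\circ\subseteq\widehat T^\circ$, Lemma~\ref{st:closed}.a, applied to the extension, shows that $K\cup T^\circ$ is satisfiable too. Every model $\xi$ that contains it has $\rho(\xi)\supseteq T$, and therefore contains $p$ by (M1). So $p\in T$. This proves that $T=\hull T\in\F$.

\smallskip
\textit{Every $W\in\F$ is a trace.} Let $\widehat W$ consist of $W\cup W^1\cup W^2\cup W^3$ and both literals of every switch. We must show that $\widehat W$ is closed. The literals outside it are the $q^i$ with $q\notin W$ and $0\le i\le3$. So it suffices to find, for every model $\xi$ and every such $q^i$, a model $\widetilde\xi$ that contains $\xi\cap\widehat W$ but not $q^i$.

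An original atom that is not disputed in $W$ will be called settled or open according to whether $W$ contains one of its literals or none. By Lemma~\ref{st:closed}.a, there is a model $\widetilde x$ of $\D$ with
\[
\widetilde x\,\supseteq\,(x\cap W)\cup W^\circ ,
\]
and its value on any one open atom can be prescribed at will. Notice that $\widetilde x$ agrees with $x$ on the disputed atoms. We keep the mode $\sigma$ and complete $\widetilde\xi$ as follows.
\begin{itemize}
\item On the disputed atoms, $\widetilde y,\widetilde z,\widetilde h$ agree respectively with $y,z,h$.
\item On the settled atoms, they all agree with $\widetilde x$.
\item On the open atoms, $\widetilde h$ agrees with $\widetilde x$. Both $\widetilde y$ and $\widetilde z$ agree with $\widetilde x$ if $\sigma=\sigma_0$, and both are opposite to it otherwise.
\end{itemize}
Clearly, $\widetilde\xi\supseteq\xi\cap\widehat W$. If the atom of $q$ is settled, then $\nt q\in W^\circ$, so that $q^i\notin\widetilde\xi$. If it is open, one of the two values that we can prescribe gives $q^i\notin\widetilde\xi$.

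It remains to see that $\widetilde\xi$ is a model. Condition (M0), and the equality $h=x$ in (M1), are inherited from $\xi$ atom by atom. For the last condition of (M1), put $T=\hull{\rho(\xi)}\cap W$, which belongs to $\F$. When $\sigma\ne\sigma_0$, the open atoms contribute nothing to $\rho(\widetilde\xi)$. So
\[
\rho(\widetilde\xi)\,=\,\big(\rho(\xi)\cap W\cap\nt W\big)\cup W^\circ\,\subseteq\,T\cup W^\circ .
\]
By (F3), it follows that $\hull{\rho(\widetilde\xi)}\subseteq T\cup W^\circ$. Suppose then that $\pi(\sigma)\in\hull{\rho(\widetilde\xi)}$. If $\pi(\sigma)\in W^\circ$, it belongs to $\widetilde x$. If $\pi(\sigma)\in T$, then condition (M1) for $\xi$ gives $\pi(\sigma)\in x\cap W\subseteq\widetilde x$.
\end{proof}

\paragraph{3.5} \textbf{The main theorem.}
We can now answer the question of \S\,1.1.

\begin{theorem}\label{st:main}
Let $\D$ be a doctrine on $n$ atoms in which every literal belongs to some model. For a rule $m$ defined on all valuations, the following statements are equivalent:

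\textup{(a)} $m$ satisfies \textup{(A1--A5)}.

\textup{(b)} $m=m^\F$ for some admissible family $\F$.

\textup{(c)} $m$ is the rule of an extension of $\D$ with $3n+\lceil\log_2(2n+1)\rceil$ silent atoms.

\textup{(d)} $m$ is the rule of some extension of $\D$.
\end{theorem}

\begin{proof}
Proposition~\ref{st:complete} leads from (a) to (b). Propositions~\ref{st:build} and~\ref{st:traces} lead from (b) to (c), which trivially implies (d). Propositions~\ref{st:traces} and~\ref{st:sound} lead from (d) to (a).
\end{proof}

\section{Consequences and supplementary topics}

\paragraph{4.1} \textbf{The place of the original method.}
All regular rules share the main properties of $m^*$, and they all see the data only through $v^*$.

\begin{corollary}\label{st:common}
Let $m$ be a regular rule and let $v$ be any valuation.

\textup{(a)} The decision of margin $\eta$ is definitely consistent, for any $\eta\in[0,1]$.

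\textup{(b)} If a level set of $v$ is satisfiable, then all its members are accepted.

\textup{(c)} $m(v)=m(v^*)$.
\end{corollary}

\begin{proof}
Write $m=m^\F$. The level sets of $w=v^\F$ are closed, so $w'=w$ by Lemma~\ref{st:levels}. By \cite[Thm.\,3.6]{cms}, this equality ensures that the margins $w_p-w_{\nt p}$ give a definitely consistent decision for every $\eta$. Part (b) follows from (\ref{eq:hullK}). Part (c) holds because $S\subseteq S^*\subseteq\hull S$ implies $\hull{S^*}=\hull S$.
\end{proof}

Part (b) contains the respect for consistent majorities, which is the case where $[v]_{1/2}$ is a model. It also contains the respect for unanimity, since $[v]_1$ is satisfiable when $v$ is an average of models.

Let $A^*(S)=(S^*)^\circ$ be the set of literals that $m^*$ accepts for $\ind_S$. The next result says that $m^*$ retains as much of $S$ as any regular rule can, and that, subject to this, it adds as little as possible.

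\begin{theorem}\label{st:least}
Every regular rule has the following properties:

\textup{(a)} $A(S)\cap S\subseteq A^*(S)\cap S$ for every $S$.

\textup{(b)} If equality holds in \textup{(a)} for every $S$, then $A^*(S)\subseteq A(S)$ for every $S$.

\noindent
No other regular rule can take the place of $m^*$ in this statement.
\end{theorem}

\begin{proof}
Part (a): If $p\in S$ and $\nt p\notin\hull S$, then $p\in S^*$ and $\nt p\notin S^*$. Part (b): By Corollary~\ref{st:common}.c, and the assumed equality for the set $S^*$, we have
\[
A(S)=A(S^*)\,\supseteq\,A(S^*)\cap S^*=A^*(S^*)\cap S^*=A^*(S).
\]
Finally, suppose that a regular rule can take the place of $m^*$. By (a), applied in both directions, it retains the same literals as $m^*$. By (b), applied in both directions, it has $A(S)=A^*(S)$ for all $S$. So it equals $m^*$ by Lemma~\ref{st:chain}.a.
\end{proof}

\rem
Axiom (A5) raises one degree of belief without lowering the opposite one. For voters who change their minds it gives the following. \emph{Let $v$ be balanced, and let $a$ be accepted by a regular rule, with $v_a>\frac12$. Then transferring belief from $\nt a$ to $a$ does not change the decision on any issue.} Indeed, by (A5) we can first raise $v_a$. Lowering $v_{\nt a}$ afterwards affects only the levels $\theta<\frac12$. By Lemma~\ref{st:chain}, the accepted literals are those of $\bigcup_\theta A([v]_\theta)$. Since $[v]_{1/2}$ contains a literal of every atom, part (d) of that lemma gives $A([v]_\theta)\subseteq A([v]_{1/2})$ for $\theta<\frac12$, both before and after the change.

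\paragraph{4.2} \textbf{How many silent atoms?}
The bound in Theorem~\ref{st:main} is optimal up to a constant factor.

\begin{proposition}\label{st:lower}
For the doctrine on $n\ge3$ atoms without any constraint, some regular rule needs at least $n-\frac12\log_2n-O(1)$ silent atoms.
\end{proposition}

\begin{proof}
Here every set is closed. Fix two atoms $p$ and $r$. Let $\mathcal M$ be any collection of sets of $n-2$ literals, taken from the $2n-4$ literals of the other atoms. We say that $T$ is triggered when it contains $M\cup\{r,\nt r\}$ for some $M\in\mathcal M$. Let $\F$ consist of $\Lit$, the sets that are not triggered, and the sets $T$ with $p\in T^\circ$.

No model is triggered, which gives (F1). Property (F2) holds because a subset of a non-triggered set is not triggered. For (F3), let $T\subseteq W$ be members of $\F$. If $W=\Lit$, then $T\cup W^\circ=T$. If $W$ is not triggered, neither is $T\cup W^\circ$. If $p\in W^\circ$, then $p\in(T\cup W^\circ)^\circ$. So $\F$ is admissible.

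For any set $M$ of $n-2$ of those literals, the rule $m^\F$ accepts $p$ from $M\cup\{r,\nt r\}$ if and only if $M\in\mathcal M$. So there are at least $2^N$ regular rules, where $N=\binom{2n-4}{n-2}$. On the other hand, up to the names of the silent atoms, the number of extensions with at most $k$ of them is at most $\sum_{j\le k}2^{2^{n+j}}\le2^{2^{n+k}+1}$. If these extensions give all the regular rules, then $2^{n+k}+1\ge N$. The claim follows from $\log_2N=2n-\frac12\log_2n-O(1)$.
\end{proof}

\paragraph{4.3} \textbf{Can the contradictory premises be avoided?}
A literal $p\in S$ is \textbf{unopposed} in $S$ when no satisfiable subset of $S$ entails $\nt p$, that is, when $\nt p\notin S'$. Anyone who refuses to argue from contradictory premises will want the following axiom.
\begin{itemize}
\item[(U)] Every literal that is unopposed in $S$ belongs to $A(S)$.
\end{itemize}
Putting it in the place of (A5) amounts to stopping after one step.

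\begin{proposition}\label{st:onestep}
The only rule that satisfies \textup{(A1--A4)} and \textup{(U)} is the one-step rule $m'_p(v)=v'_p-v'_{\nt p}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{st:levels}, $m'$ is the rule of Lemma~\ref{st:lift} for $f(S)=S'$. So it satisfies (A2--A4) and has $A(S)=(S')^\circ$, which gives (A1) and (U).

Consider now any rule that satisfies these axioms. If $p\in S'$, then by (A1) $p$ is accepted for some subset of $S$. If $\nt p\notin S'$, then $p$ is unopposed in $S+p$, since a satisfiable set that contains $p$ cannot entail $\nt p$. So in this case $p$ is accepted for some superset of $S$. By Lemma~\ref{st:chain}.c, we get $(S')^\circ\subseteq A(S)$.

Conversely, let $p\in A(S)$. By Lemma~\ref{st:chain}.b, $\nt p$ is not accepted for any subset or superset of $S$. The two preceding observations, applied to $\nt p$, give $\nt p\notin S'$ and $p\in S'$. So $A(S)=(S')^\circ$, and Lemma~\ref{st:chain}.a finishes the proof.
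\end{proof}

A doctrine is called \textbf{unquestionable} when $v^*=v'$ for every $v$ \cite[\S\,4.3]{cms}. Condition (d) below is known to be sufficient for this. We now see that it is also necessary, and that it marks exactly where (U) can be kept.

\begin{theorem}\label{st:dilemma}
The following statements about a doctrine are equivalent:

\textup{(a)} It is unquestionable.

\textup{(b)} Some regular rule satisfies \textup{(U)}.

\textup{(c)} The decision of the one-step rule is definitely consistent for every valuation.

\textup{(d)} For any clauses $C,D$ and any two different literals $p,q\in C$ with $\nt q\in D$, there is a clause $E$ such that $p\in E\subseteq(C-q)\cup(D-\nt q)$.
\end{theorem}

\begin{proof}
If (a) holds, then $m'=m^*$, which gives (b). Statement (b) implies (c) by Proposition~\ref{st:onestep} and Corollary~\ref{st:common}.a. That (d) implies (a) is contained in \cite[Thm.\,4.8]{cms}.

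It remains to show that (c) fails when (d) fails for some $C,D,p,q$. Put
\[
S=\nt{C-q}\,\cup\,\nt{D-\nt q},\qquad K=\nt{C\setminus\{p,q\}},\qquad v=\tfrac12(\ind_K+\ind_S).
\]
The set $K$ is satisfiable and contained in $S$. So the literals that $m'$ accepts for $v$ are those of $\Cn(K)\cup(S')^\circ$.

We have $\nt p\in S$. We also have $p\notin S'$, since otherwise Lemma~\ref{st:levels} would supply a clause $E$ as in (d). So all of $K+\nt p$ is accepted. In other words, every literal of $C-q$ is rejected.

However, $q$ is not accepted. On the one hand, $q\notin\Cn(K)$, because $K+\nt q$ is a proper subset of $\nt C$ and hence satisfiable. On the other hand, $q\notin(S')^\circ$, because the clause $D$ gives $\nt q\in S'$. So the decision is not definitely consistent.
\end{proof}

\rem
Condition (d) has the form of the strong elimination axiom for the signed circuits of an oriented matroid \cite[\S\,3.2]{om}.

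\paragraph{4.4} \textbf{Independence of the axioms.}
None of the five axioms can be dropped from Theorem~\ref{st:main}. The zero rule violates only (A1). For the other ones, take three unconstrained atoms $p,r,s$ and put $c=\min(v_r,v_{\nt r})$. Let $m_r$ and $m_s$ be the majority margins, and define $m_p$ as follows.
\begin{itemize}
\item[(A2)] $m_p=\frac12(v_p-v_{\nt p})+\frac12\big(\max(v_p,c)-\max(v_{\nt p},c)\big)$. This equals $\frac12$ for the set $\{p,r,\nt r\}$.

\item[(A3)] $m_p=\max\big(v_p,\min(c,1-c)\big)-v_{\nt p}$. This agrees with the majority margin on all-or-none data, but not on $\frac12\ind_{\{r,\nt r\}}$.

\item[(A4)] $m_p(S)$ is $0$ when exactly one of $r,s$ is disputed in $S$, and it is the majority margin otherwise. It is extended to all valuations by the formula of Lemma~\ref{st:chain}.a. This violates Lemma~\ref{st:chain}.c.

\item[(A5)] $m_p=\max\big(v_p,\min(c,v_s)\big)-v_{\nt p}$. Take $v_r=v_{\nt r}=v_{\nt p}=1$, $v_s=\frac12$ and $v_p=v_{\nt s}=0$. Then raising $v_s$ lowers the positive margin of $\nt p$.
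\end{itemize}
Each of these rules violates only the axiom that labels it. To see that the first three satisfy (A5), notice that the changes which it allows on $r$ and $s$ leave $\min(v_r,v_{\nt r})$ and $\min(v_s,v_{\nt s})$ fixed. As for the changes on $p$, the margin $m_p$ is non-decreasing in $v_p$ and non-increasing in $v_{\nt p}$, and a zero margin stays zero when the lower of these two values is raised towards the higher one.

\section{Three particular doctrines}

\paragraph{5.1} \textbf{A conjunction.}
The doctrine $t\leftrightarrow p\land q$ has the clauses $C=\{\nt p,\nt q,t\}$ and $D=\{p,\nt t\}$, and no clause within $\{\nt p,\nt q,p\}$ contains $\nt q$. So it violates condition (d) of Theorem~\ref{st:dilemma}. For instance, take $v_p=\frac12$ and $v_{\nt p}=v_q=\frac14$, with all other values equal to zero. The one-step rule accepts $p$ and $q$, but it leaves $t$ undecided. Every regular rule leaves $q$ undecided too, since $[v^\F]_\theta$ equals $\{p\}$ for $\frac14<\theta\le\frac12$ and equals $\Lit$ for $\theta\le\frac14$. This happens although no satisfiable set of the given beliefs speaks against $q$.

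\paragraph{5.2} \textbf{Equivalence relations.}
Let $e_{xy}=e_{yx}$ mean that $x$ is equivalent to $y$. For three different objects $a,b,c$, consider $S=\{e_{ab},\nt e_{ab},e_{bc}\}$. The literal $e_{bc}$ is unopposed, since it is compatible with each of the other two. However, $\nt e_{ac}\in S'$, and therefore $\nt e_{bc}\in S''$. So this doctrine is not unquestionable, and no regular rule for it satisfies (U). This corrects a statement in \S\,5.2 of the March 2012 version of \cite{cms}, as far as the negative literals $\nt e_{xy}$ are concerned. The single-link formula given there for the positive literals is not affected.

\paragraph{5.3} \textbf{Total orders.}
Let $p_{xy}$ mean that $x$ is preferred to $y$, and identify $\nt p_{xy}$ with $p_{yx}$. A set of literals is then a directed graph, and the minimal unsatisfiable sets are the directed cycles. So $p_{xy}\in S'$ means that $S$ contains a path from $x$ to $y$. Hence $S''=S'$, and $m^*=m'$ is the difference between the strengths of the best paths from $x$ to $y$ and from $y$ to $x$ \cite[\S\,5.3]{cms}.

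Axiom (U) says here that a preference which lies on no cycle is accepted. This is the all-or-none form of the idea behind Split Cycle \cite{hp}. By Proposition~\ref{st:onestep}, \emph{the margins of the method of paths form the only rule that satisfies \textup{(A1--A4)} and accepts every preference of $S$ that lies on no cycle of $S$}. The transitivity of the outcome is not among the hypotheses. Besides, the remark of \S\,4.1 applies to balanced data. If $x$ is ranked above $y$ and also beats it by a majority, then enlarging this majority, with the other pairs unchanged, leaves the whole partial ranking as it was.

\section{Discussion}

\paragraph{6.1}
Theorem~\ref{st:main} can be read as a justification of the method of \cite{cms}. Whoever accepts (A1--A5) is bound to use that method, for some enlargement of the list of issues. In particular, the principle of the weakest premise and its unrestricted iteration need not be postulated. By Corollary~\ref{st:common}.c, no regular rule can tell $v$ from $v^*$.

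The theorem also measures the power of whoever draws up that list, a concern that Dietrich has studied for issues that are put to the vote \cite{die}. By Lemma~\ref{st:closed}, the satisfiable closed sets together with $\Lit$ form an admissible family. Its rule accepts only the consequences of the satisfiable level sets, as possibilistic logic does \cite{dlp}. So silent issues can make one contradiction drown all weaker beliefs.

They can also reverse a decision. Add to the doctrine of \S\,5.1 an unrelated atom $d$. Again by Lemma~\ref{st:closed}, the closed sets that are satisfiable or contain $d$ form an admissible family. Take the balanced valuation with $v_p=v_q=v_{\nt t}=\frac23$ and $v_{\nt d}=\frac35$. The original method rejects $d$, whereas the rule of this family accepts it. So the five axioms do not exclude every unreasonable rule. Theorem~\ref{st:least} supplies the missing ground for preferring the original method, and Corollary~\ref{st:common} gives safeguards that no silent issues can remove.

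\paragraph{6.2}
Our axioms are imposed on all valuations, and the proofs make essential use of unbalanced ones. We make no claim about rules that are defined only on balanced data. The bound of Theorem~\ref{st:main} counts atoms, and it does not give a polynomial bound on the number of clauses. Finally, the worst-case number of silent atoms has been placed between $n-O(\log n)$ and $3n+O(\log n)$, but we have not determined its exact rate of growth.

\end{document}
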